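# Uniqueness, Learning and Calibration of Shared Equilibria in Mean-Field Dealer Markets with Regular Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dealers who hold private inventories, hedge, and compete over a finite horizon for price-sensitive clients trading at the best quote. We work in the mean-field limit, with finitely many private states, one quote per client class and side, and clients who do not learn. The game can fail to be transitive or monotone in prices. We show that it satisfies a monotonicity inequality when it is written in terms of fill probabilities.

Let $D(p)$ be the probability that a client accepts the price $p$. If $1/D$ is convex, a shared equilibrium exists and its flow response curves are unique, for every horizon and all inventory dynamics and objectives. The condition is sharp: for every $C^2$ demand that violates it, some market has two equilibria with different curves.

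Under the same condition, suitable reward weights make an equilibrium match any target for expected statistics, such as market shares, that is interior to the convex hull of what shared policies can produce. For log-concave demand with a hazard rate bounded above and below, a self-play algorithm learns the equilibrium and the weights together from noisy observations. If connectivity depends only on the dealer's type, it reaches expected error $\epsilon$ in $\widetilde O(\epsilon^{-6})$ iterations.

## 1 Introduction

**Market context.** In an over-the-counter market, a client asks a few dealers for a price and trades with the best one. Vadori et al. (2022) simulate such a market by training all dealers on one policy conditioned on their type. They then tune the dealers' characteristics until the resulting *shared equilibrium* matches data. Their convergence theorems assume that the game is *extended transitive*, and their calibration theorem also assumes that the equilibrium is unique. Neither property is proved for a dealer market.

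**Market agents.** Liquidity providers (LPs) quote prices, hedge on an exchange, and weigh profit against inventory risk and market share. Liquidity takers (LTs) accept the best quote if it beats their outside option. An LP sees its competitors through the *flow response curve*, which gives the probability of trading at each quote. This curve determines how inventories move, and inventories determine the quotes that generate the curve.

**Our goal and desiderata.** We want to derive three guarantees from the trading mechanism and the clients' demand.

- **(Uniqueness)** A what-if scenario should have one answer.
- **(Calibration)** We should know which observations an equilibrium can reproduce.
- **(Learning)** Self-play should find the calibrated equilibrium from any starting point.

**Our contributions.** We obtain these guarantees in the mean-field market of section 2. It differs from the simulator of Vadori et al. in several ways: there are many LPs, connections are redrawn at each step, each LT class gets its own quote, the exchange is exogenous, and LTs do not learn. Its equilibria are approximate equilibria of large finite markets (proposition 2.2).

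Extended transitivity already fails with one time step (proposition 3.1). We replace it with an inequality between inverse flow response curves (lemma 3.3). This gives uniqueness when $1/D$ is convex, with no restriction on the horizon or on the strength of competition (theorem 3.4). For $C^2$ demand, this convexity is exactly what guarantees uniqueness in all markets (theorem 3.5).

Under the same condition we determine the attainable calibration targets up to their boundary (theorem 4.1). For log-concave demand with bounded hazard rate, we prove global convergence of a single-timescale algorithm (theorem 4.3). Its LPs learn fill probabilities, so it is different from policy gradient on prices.

**Related work.** Competing dealers with inventories are studied by Luo and Zheng (2021), Cont and Xiong (2024), Assayag et al. (2024), Guo and Jin (2024) and Boyce and Neuman (2026). These models prescribe the flow as a continuous function of the quotes. For example, Boyce and Neuman obtain a unique equilibrium when the flow is linear in the distance to the average quote. In our model the best quote takes the whole trade.

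For that rule, Onger and Foscari (2026) and Bichler et al. (2026) prove convergence of learning in one-shot games, and the latter's class excludes elastic demand. Hajiaghayi and Shin (2026) show that one-shot competition on a network is PPAD-complete when sellers cannot quote separately to different clients. Our one-step market is of the kind studied by Butters (1977) and Burdett and Judd (1983). Related dynamic models include mean-field auctions (Iyer et al., 2014) and wage posting (Moscarini and Postel-Vinay, 2013). We know of no earlier uniqueness or global learning theorem for best-price competition with elastic demand and general controlled private states.

Convexity of $1/D$ is the regularity condition of Myerson (1981). Guéant (2017) uses a strict form of it for a single dealer. Taking quantity as the control is classical (Bulow and Roberts, 1989; Gallego and van Ryzin, 1994; Chan and Sircar, 2015). We compare two equilibria as Lasry and Lions (2007) do, and we match statistics through reward weights as in inverse reinforcement learning (Abbeel and Ng, 2004).

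## 2 Mean-field model of the dealer market

### 2.1 Agents, types and channels

**Liquidity takers.** A *channel* $j$ in a finite set $\mathcal J$ is an LT class together with a side and a trade size. A quote $p$ is the amount charged relative to a reference price, so lower quotes are more attractive. The LT accepts the best quote $p$ with probability $D_j(p)=e^{-\psi_j(p)}$.

Throughout, $D_j$ is continuous, positive and nonincreasing. It equals $1$ exactly on $(-\infty,0]$ and is integrable on $(0,\infty)$. In particular $pD_j(p)\to0$ as $p\to\infty$, and $\Pi:=\max_j\sup_p pD_j(p)$ is finite. We call the demand **regular** if every $1/D_j$ is convex. An example is the exponential demand $e^{-kp^+}$ of Avellaneda and Stoikov (2008).

**Liquidity providers.** At times $t=0,\dots,T-1$, an LP has a private state $s$ in a finite set, with a given initial law. The state contains the inventory and a type that is constant in time. The LP picks a hedge $a$ from a finite set and quotes $p_j\in\mathbb R\cup\{+\infty\}$, where $+\infty$ means no quote.

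The LP is then consulted on at most one channel, namely $j$ with probability $\kappa_j(s)$. The outcome is $o=j$ if it trades on channel $j$, and $o=0$ otherwise. It earns $r_t(s,a,o)+p_o$, where $p_0:=0$, and its next state has law $P_t(\cdot\mid s,a,o)$.

Both $r_t$ and $P_t$ are arbitrary. They can encode hedging costs, inventory penalties and a reward for market share measured against total LT demand.

### 2.2 Shared equilibria

Channel $j$ carries $\theta_j>0$ requests per LP and per step. When all LPs use a randomized Markov policy $\pi$, the rival quotes on a request form a Poisson process on $\mathbb R$ with intensity
$$m_{t,j}(dp)=\theta_j^{-1}\,\mathbb E\big[\kappa_j(s_t)1_{\{p_{t,j}\in dp\}}\big].$$
The mean number of rivals is at most $d:=\max_{j,s}\kappa_j(s)/\theta_j$. Ties are broken uniformly, so the flow response curve is
$$\mathcal F_{t,j}(p)=D_j(p)\int_0^1\exp\big(-m_{t,j}(-\infty,p)-u\,m_{t,j}\{p\}\big)\,du.\tag{1}$$
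Outcome $j$ has probability $\kappa_j(s)\mathcal F_{t,j}(p_j)$. These relations determine the curves forward in time.

**Definition 2.1.** Let $\widehat V(\pi',\pi)$ be the expected total reward of $\pi'$ against the curves generated by $\pi$, and let
$$\operatorname{gap}(\pi):=\sup_{\pi'}\widehat V(\pi',\pi)-\widehat V(\pi,\pi).$$
The policy $\pi$ is a *shared equilibrium* if $\operatorname{gap}(\pi)=0$.

**Finite markets.** Take $n_{LP}$ LPs with independent initial states. For each $t$ and $j$, assign each LP independently and uniformly to one of $\lceil\theta_jn_{LP}\rceil$ requests. An LP consulted on channel $j$ competes for its assigned request.

**Proposition 2.2.** *Suppose that the quotes of $\pi$ are bounded below. If all other LPs of the finite market use $\pi$, no deviation based on an LP's own history raises its expected reward by more than $\operatorname{gap}(\pi)+C/n_{LP}$. The constant $C$ does not depend on $n_{LP}$, but may be exponential in $T$.*

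Proofs not given in the text are in the appendix.

## 3 Game theoretical analysis and uniqueness

### 3.1 The game in prices

Extended transitivity requires a function $\Phi$ with $\Phi(\pi')>\Phi(\pi)$ whenever $\widehat V(\pi',\pi)>\widehat V(\pi,\pi)$. In a one-step game, Lasry–Lions monotonicity requires
$$\widehat V(\pi,\pi)+\widehat V(\pi',\pi')\le\widehat V(\pi,\pi')+\widehat V(\pi',\pi).$$

**Proposition 3.1.** *Take $T=1$, one state, one channel, $r=0$, $\kappa=1$ and $\theta=1/d$. Both properties fail for every $D$ and every $d>0$.*

*Proof.* Let $\chi=(1-e^{-d})/d\in(e^{-d},1)$, and let $p^\circ$ maximize $pD(p)$. If everyone quotes $p>0$, each LP earns $\chi pD(p)$, and quoting $(1+\chi)p/2$ earns strictly more. Starting at $p^\circ$, repeat this undercut until $\chi pD(p)<e^{-d}\Pi$. Returning to $p^\circ$ is then a strict improvement, which closes a cycle. For the quotes $p^\circ$ and $0$, monotonicity would require $\chi\Pi\le e^{-d}\Pi$. ∎

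### 3.2 The game in fill probabilities

A **price curve** is a strictly decreasing, locally absolutely continuous function $p:(0,1]\to\mathbb R$ with $p(0+)=\infty$, whose revenue $R(x):=xp(x)$ is absolutely continuous on $[0,1]$ with $R(0)=0$. We read $p(x)$ as the quote believed to trade with probability $x$. Its **markup** is
$$\ell(x):=-xp'(x)=p(x)-R'(x).$$

A **fill policy** $\sigma$ chooses a hedge and probabilities $x_j\in[0,1]$. Outcome $j$ then has probability $\kappa_j(s)x_j$. These dynamics do not depend on the other LPs. Put
$$M^\sigma_{t,j}(x):=\theta_j^{-1}\,\mathbb E_\sigma\big[\kappa_j(s_t)1_{\{x_{t,j}>x\}}\big].$$
Under a family $p=(p_{t,j})$ of price curves, the policy earns
$$W(\sigma,p)=\mathbb E_\sigma\sum_t r_t+\sum_{t,j}\theta_j\int_0^1R'_{t,j}\,M^\sigma_{t,j}\,dx.\tag{2}$$

**Lemma 3.2.** *Let the demand be regular. At a shared equilibrium, the inverse flow response curves, with $p(1):=\max\{q:\mathcal F(q)=1\}$, are price curves. The induced fill policy $\sigma$ maximizes $W(\cdot,p)$, and for all $t,j$ and $x\in(0,1]$,*
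$$M^\sigma_{t,j}(x)+\ln x+\psi_j(p_{t,j}(x))=0.\tag{3}$$
*Conversely, if $\sigma$ maximizes $W(\cdot,p)$ and (3) holds, then following $\sigma$ and quoting $p_{t,j}(x_j)$ is a shared equilibrium with inverse flow response curves $p$.*

The next lemma is the key step. Fix a channel. For two price curves, let $\Delta=R_1-R_2$ and
$$E(p_1,p_2):=\int_0^1\Delta'\,\big(\psi(p_1)-\psi(p_2)\big)\,dx.$$

**Lemma 3.3. (Monotonicity)**

*(a) Suppose that $1/D$ is convex, and that both functions $M_i:=-\ln x-\psi(p_i)$ are bounded, nonincreasing and zero at $1$. Then $E\ge0$, with equality only if $\psi(p_1)=\psi(p_2)$.*

*(b) Suppose that $\psi$ is convex and $k_1$-Lipschitz. Then for any two price curves with $R_i'\in L^2$,*
$$E\ge\frac1{2k_1}\|\psi(p_1)-\psi(p_2)\|_2^2.$$

*Proof.* (a) Put $\rho_i=x/D(p_i)=e^{-M_i}$. Let $I$ be a component of the open set $\{x\in(0,1):\psi(p_1)\neq\psi(p_2)\}$. On $I$ we have $\psi(p_1)-\psi(p_2)=w\Delta$, where
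$$w=\frac{\ln\rho_1-\ln\rho_2}{\rho_1-\rho_2}\cdot\frac{1/D(p_1)-1/D(p_2)}{p_1-p_2}.$$
The first factor is a chord slope of the concave function $\ln$, and its endpoints are nondecreasing in $x$. The second is a chord slope of the convex function $1/D$, and its endpoints are decreasing in $x$. Both factors are therefore positive and nonincreasing.

The product $w\Delta^2=\Delta(M_2-M_1)$ tends to zero at both ends of $I$. Integration by parts gives
$$\int_Iw\Delta\Delta'\,dx=-\frac12\int_I\Delta^2\,dw\ge0.$$
Equality would make both factors constant. By strict concavity of $\ln$, the functions $\rho_1$ and $\rho_2$ would then be distinct constants on $I$. This is impossible because they agree at its right end.

(b) Let $k(x)\in[0,k_1]$ be the chord slope of $\psi$ between $p_1(x)$ and $p_2(x)$, or the right derivative where they agree. It is nonincreasing in $x$. The function $Z=\Delta^2/x$ is nonnegative, and $Z(0+)=0$ by Cauchy–Schwarz. Hence $\int kZ'\ge0$, and
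$$E=\int_0^1k\,\frac{\Delta\Delta'}x=\frac12\int_0^1kZ'+\frac12\int_0^1k(p_1-p_2)^2\ge\frac1{2k_1}\int_0^1k^2(p_1-p_2)^2.\qquad∎$$

**Theorem 3.4. (Existence and uniqueness)** *A shared equilibrium exists. If the demand is regular, all shared equilibria have the same flow response curves. They therefore have the same quote intensities $m_{t,j}$ and the same optimal value in every state.*

Equilibrium policies may still differ where LPs are indifferent.

**Theorem 3.5. (Regularity is necessary)** *Let $D$ be $C^2$ on $[0,\infty)$, and suppose that $1/D$ is not convex. Then some market with $T=3$ and a single channel of demand $D$ has two shared equilibria with different flow response curves.*

The market in theorem 3.5 uses a connectivity $\kappa$ that varies with the state.

## 4 Calibration of reward weights and convergence of self-play

### 4.1 Attainable targets

Fix vector-valued features $\phi_t(s,a,o)$, and replace the reward $r_t$ by $r_t+\alpha\cdot\phi_t$. Let $f(\pi)=\mathbb E\sum_t\phi_t$ when all LPs use $\pi$, and define $f(\sigma)$ likewise for fill policies. Calibration asks for weights $\alpha$ and an equilibrium for those weights with $f(\pi)=f_*$.

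For example, if a feature is the volume traded by one type, its weight is that type's appetite for market share. If it is minus that type's absolute inventory, its weight is a risk aversion. Weights may have either sign.

Let $\mathcal M$ be the convex hull of the vectors $f(\pi)$ over all shared policies, whether or not they are equilibria. No target outside $\mathcal M$ is attainable.

**Theorem 4.1.** *Let the demand be regular.*

*(i) Equilibria $\pi_1,\pi_2$ for weights $\alpha_1,\alpha_2$ satisfy $(\alpha_1-\alpha_2)\cdot(f(\pi_1)-f(\pi_2))\ge0$.*

*(ii) If $\mathcal M$ contains the closed ball of radius $\delta>0$ around $f_*$, then $f_*$ is attained by an equilibrium for weights with*
$$|\alpha|\le T(2\|r\|_\infty+\Pi)/\delta.$$

By (i), raising one type's risk aversion cannot raise its mean absolute inventory, even after all competitors have adjusted. Vadori et al. observe this pattern in their simulations.

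### 4.2 Learning the equilibrium and the weights together

**Assumption 4.2.** Each $\psi_j$ is convex, with $0<k_0\le\psi_j'\le k_1$ almost everywhere on $(0,\infty)$ and $k_1\ge1$. The target is attained by an equilibrium for weights with $|\alpha^*|\le A-1$.

Theorem 4.1 supplies $A$ for interior targets. Taking no features gives learning without calibration.

Let $r_{\max}$ bound $|r_t+\alpha\cdot\phi_t|$ over $|\alpha|\le A$, and set
$$B=2T(r_{\max}+\Pi),\qquad L=\max(1,B,1/k_0),\qquad\ell_0=e^{-d-1}/k_1.$$
Let $\mathcal K$ be the set of pairs $z=(p,\alpha)$ such that $|\alpha|\le A$ and every curve satisfies $\ell_0/2\le\ell\le2L$ and $|p(1)|\le2L$. A curve is recovered from these data by $p(x)=p(1)+\int_x^1\ell(u)\,du/u$. We write $W(\sigma,z)=W(\sigma,p)+\alpha\cdot f(\sigma)$.

> **Algorithm 1. Self-play on price curves**
>
> **Input:** learning rates $(\eta_n)$ and any $z_1\in\mathcal K$. For $n=1,2,\dots$:
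>
> 1. Choose a shared fill policy $\sigma_n$ for the single-agent problem $W(\cdot,z_n)$.
> 2. Simulate LPs under $\sigma_n$, drawing their fills with the probabilities they target. Let $\mathcal F_n$ be the curves (1) generated by their quotes $p_n(x)$.
> 3. For each $t,j$, form an estimate $\hat e$ of $e(x)=\ln x-\ln\mathcal F_n(p_n(x))$.
> 4. Update $p(x)\leftarrow p(x)-\dfrac{\eta_n}x\displaystyle\int_0^x\hat e(u)\,du$. Clip $\ell$ and $p(1)$ to their ranges.
> 5. Subtract from $\alpha$ an estimate of $\eta_n(f(\sigma_n)-f_*)$, and project onto $|\alpha|\le A$.

Step 4 corrects each quote by the average prediction error over all less aggressive quotes. Equivalently, it subtracts the error from the marginal revenue $R'$, which is the variable in lemma 3.3.

We assume that the estimates are unbiased given the past and $\sigma_n$, with conditional second moment at most $\Sigma^2$ in the norm (9) below. When $D$ is known, one simulated request per $t,j$ suffices: the number of rival quotes below $p_n(x)$ is an unbiased estimate of $M^{\sigma_n}(x)$.

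The quality of step 1 is measured by
$$\operatorname{Reg}_N:=\sup_\sigma\sum_{n\le N}\big(W(\sigma,z_n)-W(\sigma_n,z_n)\big).$$

**Theorem 4.3.** *Let assumption 4.2 hold.*

*(i) Suppose that each $\sigma_n$ maximizes $W(\cdot,z_n)$, that $\sum\eta_n=\infty$ and that $\sum\eta_n^2<\infty$. Almost surely, every subsequence of $(p_n,\alpha_n)$ has a further subsequence converging to the price curves and weights of an equilibrium that attains $f_*$. Curves converge locally uniformly on $(0,1]$. Without calibration, the whole sequence converges to the unique equilibrium curves.*

*(ii) Suppose that $\kappa_j(s)$ depends only on the type. Run $N$ iterations with $\eta_n=N^{-1/2}$ and any rule in step 1, and put $\delta_N=\min(1,N^{-1/2}+\mathbb E[\operatorname{Reg}_N^+]/N)$. The averaged iterates and the exact flow curves they generate define a shared policy $\bar\pi$ which, under the averaged weights, satisfies*
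$$\mathbb E\big[\operatorname{gap}(\bar\pi)+|f(\bar\pi)-f_*|\big]\le C\,\delta_N^{1/3}\ln(e/\delta_N).$$
*The constant $C$ is polynomial in $T$, $|\mathcal J|$, $e^d$, $\theta_j^{\pm1}$, $k_1$, $1/k_0$, $A$, $\Sigma$ and the bounds on $r$ and $\phi$. It does not depend on the number of states or types.*

The gap in (ii) is measured in the market of section 2, where fills come from actual competition.

**Remark 4.4.** Best responses have $\operatorname{Reg}_N\le0$, which gives the rate $\widetilde O(N^{-1/6})$. So does one softmax natural policy gradient step per iteration, with exact action values and fill probabilities restricted to multiples of $1/N$. That method is exponential weights in each state, and it has regret $O(\sqrt{N\ln N})$ on this grid by the argument of Even-Dar et al. (2009). Unbiased rounding to the grid preserves transitions, and it changes revenue by $O(N^{-1/2})$ because $R'$ is bounded in $L^2$.

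## 5 Conclusion

In the mean-field dealer market, regular demand makes the equilibrium flow curves unique and every interior target attainable. For smooth demand, regularity is also necessary for uniqueness in all markets. Under a stronger condition on demand, self-play on price curves finds the calibrated equilibrium. LTs who learn, price impact on the exchange, and exact equilibria among a few LPs remain outside these results.

## References

- Abbeel, P. and Ng, A. (2004). Apprenticeship learning via inverse reinforcement learning. *ICML*.
- Assayag, H., Barzykin, A., Cont, R. and Xiong, W. (2024). Competition and learning in dealer markets. Preprint.
- Avellaneda, M. and Stoikov, S. (2008). High-frequency trading in a limit order book. *Quant. Finance*.
- Bichler, M., Hierhager, P. and Höhener, J.-S. (2026). Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897.
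- Boyce, R. and Neuman, E. (2026). Competition in dealer markets with internalisation and externalisation. arXiv:2606.06413.
- Brown, A., Halmos, P. and Shields, A. (1965). Cesàro operators. *Acta Sci. Math.*
- Bulow, J. and Roberts, J. (1989). The simple economics of optimal auctions. *J. Polit. Econ.*
- Burdett, K. and Judd, K. (1983). Equilibrium price dispersion. *Econometrica*.
- Butters, G. (1977). Equilibrium distributions of sales and advertising prices. *Rev. Econ. Stud.*
- Chan, P. and Sircar, R. (2015). Bertrand and Cournot mean field games. *Appl. Math. Optim.*
- Cont, R. and Xiong, W. (2024). Dynamics of market making algorithms in dealer markets: learning and tacit collusion. *Math. Finance*.
- Even-Dar, E., Kakade, S. and Mansour, Y. (2009). Online Markov decision processes. *Math. Oper. Res.*
- Gallego, G. and van Ryzin, G. (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Manage. Sci.*
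- Graham, C. and Méléard, S. (1997). Stochastic particle approximations for generalized Boltzmann models and convergence estimates. *Ann. Probab.*
- Guéant, O. (2017). Optimal market making. *Appl. Math. Finance*.
- Guo, I. and Jin, S. (2024). Macroscopic market making games via multidimensional decoupling field. arXiv:2406.05662.
- Hajiaghayi, M. and Shin, S. (2026). Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216.
- Hong, Y., Xie, Q., Chen, Y. and Wang, W. (2023). Restless bandits with average reward: breaking the uniform global attractor assumption. *NeurIPS*.
- Iyer, K., Johari, R. and Sundararajan, M. (2014). Mean field equilibria of dynamic auctions with learning. *Manage. Sci.*
- Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. *Jpn. J. Math.*
- Luo, J. and Zheng, H. (2021). Dynamic equilibrium of market making with price competition. *Dyn. Games Appl.*
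- Moscarini, G. and Postel-Vinay, F. (2013). Stochastic search equilibrium. *Rev. Econ. Stud.*
- Myerson, R. (1981). Optimal auction design. *Math. Oper. Res.*
- Onger, M. and Foscari, L. (2026). Equilibria and learning in competitive market making. arXiv:2610.30891.
- Vadori, N. et al. (2022). Towards multi-agent reinforcement learning driven over-the-counter market simulations. arXiv:2210.07184.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Appendix

We drop the indices $t,j$ when they are fixed. The constant $B$ is as in section 4.2, with $A=0$ when there are no weights.

Against fixed flow curves, let $V_t$ be the optimal value. Let $Q_t(s,a,o)$ be the reward excluding the price, plus the expected value of $V_{t+1}$. Then
$$V_t(s)=\max_a\Big\{Q_t(s,a,0)+\sum_j\kappa_j(s)\sup_p\mathcal F_{t,j}(p)\big(p-c_{t,j}(s,a)\big)\Big\},\tag{4}$$
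where the *cost* is $c_{t,j}(s,a)=Q_t(s,a,0)-Q_t(s,a,j)$. Since $|V_t|\le(T-t)(r_{\max}+\Pi)$, we have $|c|\le B$. A policy is optimal if and only if it almost surely chooses maximizers in (4).

Put $u_0=e^{-d}\min_jD_j(B+2)$. Choose $p_{\max}\ge B+2$ such that $D_j(p)(p+B)<u_0$ for all $j$ and all $p>p_{\max}$.

**Lemma A.1.** *Let quotes be unrestricted ($\xi=0$), or restricted to $\xi\mathbb Z\cap[-B,p_{\max}]$ with $0<\xi\le u_0/4$. For $|c|\le B$, every maximizer of $\mathcal F(p)(p-c)$ lies in $[-B,p_{\max}]$ and satisfies $p-c\ge u_0$. If $m$ is carried by such maximizers, then $m(I)\le4(|I|+\xi)/u_0$ for all intervals with $|I|<u_0/4$.*

*Proof.* We have $e^{-d}D\le\mathcal F\le D$, so a quote in $[B+1,B+2]$ earns at least $u_0$. This gives the first claim.

Compare a maximizer $p$ with an allowed quote $p-h$, where $0<h\le u_0/2$. By (1) and the inequality $y/(1-e^{-y})\ge1+y/2$,
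$$1+\tfrac12m(p-h,p]\le\frac{\mathcal F(p-h)}{\mathcal F(p)}\le\frac{p-c}{p-c-h}\le1+\frac{2h}{u_0}.$$
Apply this to the largest maximizer in $I$, or to maximizers approaching their supremum, with $h$ just above $|I|$. ∎

**Lemma A.2.** *For every $A\ge0$ and every $f_*$, there are weights $\alpha$ and an equilibrium $\pi$ for them such that $\alpha$ minimizes $\alpha'\cdot(f(\pi)-f_*)$ over $|\alpha'|\le A$.*

*Proof.* Restrict quotes to the grid of lemma A.1. A family $\nu=(\nu_t)$ of laws of $(s,a,p)$ determines flow curves and statistics $f(\nu)$ continuously. Map $(\nu,\alpha)$ to the product of two sets:

- the families of marginal laws of optimal policies against these curves, with weights $\alpha$;
- the minimizers of $\alpha'\cdot(f(\nu)-f_*)$ on the ball.

The first set is defined by linear flow equations and attainment of the optimal value, which is continuous by (4). The correspondence therefore has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $(\nu^\xi,\alpha^\xi)$.

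Let $\xi\to0$ along a subsequence on which $\nu^\xi$ converges weakly and $\alpha^\xi$ converges. By lemma A.1 the limiting intensities have no atoms, so the flow curves converge uniformly to continuous curves. The flow equations, rewards and statistics therefore pass to the limit. So do the optimal values, by backward induction in (4), because unrestricted maximizers lie in $[-B,p_{\max}]$. Conditioning the limiting laws on the state gives $\pi$. ∎

**Proof of lemma 3.2.** At an equilibrium, lemma A.1 shows that $m$ has a bounded density and compact support. Thus $\mathcal F(p)=D(p)e^{-m(-\infty,p)}$ is locally Lipschitz. There are finitely many costs, so every point of $\operatorname{supp}m$ is a maximizer for one of them.

Let $b=\max\{q:\mathcal F(q)=1\}\in[-B,0]$. If $b<0$, then $[b,0]\subset\operatorname{supp}m$. Otherwise $\mathcal F$ would be constant just to the right of a support point, and that point would not be a maximizer. Hence, for almost every $p>b$,
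$$-(\ln\mathcal F)'(p)=\begin{cases}1/(p-c)\ \text{ for a cost }c\text{ at which }p\text{ is optimal},&p\in\operatorname{supp}m,\\ \psi'(p),\ \text{ with }p>0,&\text{otherwise.}\end{cases}\tag{5}$$
Both expressions are positive, the second by regularity. A continuous monotone function whose derivative is nonzero almost everywhere has a locally absolutely continuous inverse.

This inverse satisfies $\int_0^1x|p'|\,dx=\int_b^\infty\mathcal F<\infty$, so $p$ and $R'$ are integrable. Also $R(0+)=0$, since $pD(p)\to0$. It is therefore a price curve. Equation (3) is the logarithm of $\mathcal F(p(x))=x$. Quotes below $b$ are dominated, and the other quotes correspond bijectively to $x\in[0,1]$. So $\sigma$ is optimal.

Conversely, (3) makes $M^\sigma$ continuous on $(0,1]$, so the quote intensities have no atoms. Forward induction on $t$ and (1) give $\mathcal F(p(x))=x$. Quotes below $p(1)$ are again dominated, so optimality of $\sigma$ gives an equilibrium. ∎

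**Proof of theorems 3.4 and 4.1(i).** Existence is lemma A.2 with $A=0$.

Let $(\sigma_i,z_i)$, $i=1,2$, be equilibria with $z_i=(p_i,\alpha_i)$. Define
$$g_1=W(\sigma_1,z_1)-W(\sigma_2,z_1)\ge0,\qquad g_2=W(\sigma_2,z_2)-W(\sigma_1,z_2)\ge0.$$
Adding these and using (2) and (3) gives
$$(\alpha_1-\alpha_2)\cdot\big(f(\sigma_1)-f(\sigma_2)\big)=g_1+g_2+\sum_{t,j}\theta_jE(p_{1,t,j},p_{2,t,j}).\tag{6}$$
Every term on the right is nonnegative by lemma 3.3(a). This proves theorem 4.1(i).

If $\alpha_1=\alpha_2$, all terms vanish. Thus $\sigma_1$ is optimal for both families of curves, and $\psi(p_1)=\psi(p_2)$. Suppose by backward induction that the curves agree after time $t$. The costs at time $t$ then agree too.

Since $\psi$ is strictly increasing on $[0,\infty)$, both prices are nonpositive on the set $\{\Delta\ne0\}$. There $M^{\sigma_1}=-\ln x$, so the fill probabilities chosen by $\sigma_1$ have a positive density. Almost every $x$ in this set therefore maximizes both $R_1(x)-cx$ and $R_2(x)-cx$ for a common cost $c$. This gives $\Delta'(x)=0$.

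Hence $(\Delta^2)'=0$ almost everywhere, and $\Delta(0)=0$ yields $\Delta\equiv0$. ∎

**Proof of theorem 3.5.** We first build two markets that violate the conclusion of theorem 4.1(i), and then merge them into one market.

*Step 1: one-step equilibria.* Given finitely many lines $u_i+c_ix$ with $u_i>0$, put
$$Y(p)=\max_i\frac{D(p)(p-c_i)^+}{u_i},\qquad m(-\infty,p]=\sup_{q\le p}\ln^+Y(q).\tag{7}$$
The measure $m$ is finite and has no atoms. Its flow curve satisfies $\mathcal F(p)(p-c_i)\le u_i$ for all $i$ and $p$.

Wherever $Y\ge1$ equals its running maximum, the fill $x=\mathcal F(p)$ satisfies $xp=\min_i(u_i+c_ix)$. This holds in particular on $\operatorname{supp}m$. At such a point, $p$ is optimal for the cost $c_i$ of any minimizing line, and it earns $u_i$.

*Step 2: a point where monotonicity fails.* Let $P=1/D$ and $v(p)=\max_{[0,p]}P'-P'(p)$. Then $v(0)=0$, and $v$ is not identically zero. On a component of $\{v>0\}$ we have $v'=-P''$, and $v/P$ starts from zero, so $(v/P)'>0$ at some $p^\circ>0$. For $\varsigma$ slightly larger than $\max_{[0,p^\circ]}P'$, this gives
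$$P''+(\varsigma-P')P'/P<0\quad\text{at }p^\circ.\tag{8}$$

Set $c=p^\circ-P(p^\circ)/\varsigma$. The function $D(p)(p-c)$ equals $1/\varsigma$ at $p^\circ$, has a positive derivative there, and is smaller at every $p<p^\circ$. The derivative of $\psi'(p)(p-c)$ at $p^\circ$ is the left side of (8) divided by $\varsigma$, so it is negative.

Fix $0<u<1/\varsigma$. Choose a small interval $[p_-,p_+]\subset(0,\infty)$ around $p^\circ$ on which:

- $D(p)(p-c)$ has a positive derivative, and exceeds both $u$ and all its earlier values;
- $\psi'(p)(p-c)$ is strictly decreasing.

Let $I$ be the image of this interval under $p\mapsto u/(p-c)$, and let $\tau(x)=\operatorname{dist}(x,\mathbb R\setminus I)$. For $k=0,1$, define
$$R^k(x)=u+cx-\varepsilon\operatorname{dist}(x,I)+k\varepsilon\tau(x).$$
The endpoints and midpoint of $I$ cut the line into four cells. Each $R^k$ is concave, and it equals a line $u_i^k+c_i^kx$ on cell $i$. For small $\varepsilon>0$, apply (7) to these lines to obtain $Y^k$ and $m^k$.

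On $[p_-,p_+]$, each $Y^k$ exceeds $1$ and equals its running maximum. Outside $(p_-,p_+)$, the two functions coincide. So $m^0$ and $m^1$ have the same mass $d$, and all four bounds $u_i^k$ are attained. On $I$, the inverse flow curves are $p^k=R^k/x$.

Let $\mathbb E^k$ denote expectation when the quote has law $m^k/d$, and let $x$ be its fill probability. Equation (3) holds on $I$, so
$$d\,\big(\mathbb E^1\tau(x)-\mathbb E^0\tau(x)\big)=-\int_I\tau'\big(\psi(p^1)-\psi(p^0)\big)dx=\frac\varepsilon2\int_I\tau^2\,dw+o(\varepsilon).$$
Here $w=\psi'(p^0)/x=\psi'(p^0)(p^0-c)/u$ is strictly increasing in $x$. The difference is therefore positive for small $\varepsilon$.

Define
$$r^k(i,o)=-u_i^k-c_i^k1_{\{o\ne0\}},\qquad g=r^1-r^0,$$
where $i$ is the cell containing $x$. Then $\mathbb E^kg=-\varepsilon\,\mathbb E^k\tau(x)$, so $\mathbb E^1g<\mathbb E^0g$.

*Step 3: the market.* Take $\theta=1/d$ and a small $\beta>0$.

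- At time 0, $\kappa=0$. The LP chooses $a\in\{0,1\}$ and moves to state $i$ with the probability of cell $i$ under $\mathbb E^a$.
- At time 1, $\kappa=1$ and the reward is $r^0$. The LP then becomes active with probability $\frac12+\beta g(i,o)$, and idle otherwise.
- At time 2, an idle LP has $\kappa=0$ and no reward. An active LP has $\kappa=1$ and reward $b_0+b_11_{\{o\ne0\}}$.

Suppose that everyone chooses $a=k$ and then quotes according to $m^k$ conditioned on the cell. The mean number of rivals at time 2 is $\mu^k=d(\frac12+\beta\,\mathbb E^kg)$, so $\mu^1<\mu^0$.

Step 1 with a single line gives an equilibrium at time 2 in which being active is worth
$$b_0+e^{-\mu^k}\max_pD(p)(p+b_1).$$
The maximum ranges over $(0,\infty)$ as $b_1$ ranges over $\mathbb R$. We can therefore choose $b_0,b_1$ so that this value is $0$ for $k=0$ and $1/\beta$ for $k=1$.

Including continuation values, the reward at time 1 is now $r^k$ up to a constant. The prescribed quotes are optimal, and all four states have the same value. So $a=k$ is optimal too. Both $k=0$ and $k=1$ are equilibria, and their curves differ at time 1. ∎

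**Proof of theorem 4.1(ii).** Let $(\sigma^*,p)$ be an equilibrium for $\alpha$, and let $\pi$ be any shared policy, with intensities $m$. Define a fill policy $\sigma$ by drawing a hedge and quotes $q_j$ from $\pi$, drawing $u$ uniformly on $[0,1]$, and choosing
$$x_j=D_j(q_j)\exp\big(-m_{t,j}(-\infty,q_j)-u\,m_{t,j}\{q_j\}\big).$$
By (1), $f(\sigma)=f(\pi)$. The map $(q,u)\mapsto m(-\infty,q)+u\,m\{q\}$ sends $m\otimes du$ to Lebesgue measure on $[0,m(\mathbb R)]$. Hence $M^\sigma(x)\le-\ln x$.

Split the equilibrium revenue as $R=R^+-R^-$. We have $0\le R^+\le\Pi$. The function $R^-=xp^-$ is nondecreasing, and it grows only where $p<0$. There $M^{\sigma^*}=-\ln x\ge M^\sigma$.

By (2), the revenue of $\sigma$ under $p$ is thus at least that of $\sigma^*$ minus $T\Pi$. Optimality of $\sigma^*$ gives
$$\alpha\cdot\big(f(\sigma^*)-f(\pi)\big)\ge-C_0,\qquad C_0:=T(2\|r\|_\infty+\Pi).$$
This inequality extends from $f(\pi)$ to every point of $\mathcal M$, so
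$$\alpha\cdot\big(f(\sigma^*)-f_*\big)\ge\delta|\alpha|-C_0.$$
Take the equilibrium of lemma A.2 with $A>C_0/\delta$. If it missed the target, we would have $|\alpha|=A$ and a negative left side, which is a contradiction. So it attains the target, and $\delta|\alpha|\le C_0$. ∎

**Proof of theorem 4.3.** *Step 1: the geometry.* Identify $z$ with $((R'_{t,j}),\alpha)$, and use the Hilbert norm
$$\|z\|^2=\sum_{t,j}\theta_j\|R'_{t,j}\|_2^2+|\alpha|^2.\tag{9}$$
For any $R'\in L^2$, we have $(R')^2-\ell^2=(R^2/x)'$. Therefore
$$\|R'\|_2^2=\|\ell\|_2^2+p(1)^2,$$
a form of the Cesàro isometry of Brown et al. (1965). Clipping is thus the orthogonal projection onto the closed, bounded, convex set $\mathcal K$.

Define
$$G(\sigma)=\big((M^\sigma_{t,j}),\,f(\sigma)\big),\qquad H(z)=\big((\ln x+\psi_j(p_{t,j})),\,-f_*\big).$$
Then $W(\sigma,z)=\mathbb E_\sigma\sum_t r_t+\langle G(\sigma),z\rangle$. The curves in $\mathcal K$ are strictly decreasing, so ties affect only countably many $x$. The algorithm therefore reads
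$$z_{n+1}=\operatorname{Proj}_{\mathcal K}(z_n-\eta_n\hat e_n),\qquad\mathbb E_n\hat e_n=e_n:=G(\sigma_n)+H(z_n).$$
By lemma 3.3(b),
$$\langle H(z)-H(\tilde z),z-\tilde z\rangle\ge\mathcal E(z,\tilde z):=\frac1{2k_1}\sum_{t,j}\theta_j\|\psi_j(p_{t,j})-\psi_j(\tilde p_{t,j})\|_2^2.\tag{10}$$

*Step 2: the equilibrium lies well inside $\mathcal K$.* Let $(\sigma^*,z^*)$ be the equilibrium of assumption 4.2. Comparing an optimal quote $p$ with $p+1/k_1$ gives
$$D(p)(p-c)\ge e^{-d-1}D(p)/k_1.$$
Together with (5), this shows $\ell^*\ge\ell_0$.

Where $p^*>0$, we have $-(\ln\mathcal F)'\ge k_0$. Where $p^*\le0$, (5) gives $\ell^*\le B$. Thus $\ell_0\le\ell^*\le L$ almost everywhere, and $|p^*(1)|\le L$.

We also have $G(\sigma^*)+H(z^*)=0$. Using (10) and the optimality of $\sigma^*$ at $z^*$, we obtain
$$\langle e_n,z_n-z^*\rangle\ge\mathcal E(z_n,z^*)+W(\sigma_n,z_n)-W(\sigma^*,z_n).\tag{11}$$

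*Step 3: proof of (i).* The function
$$\Psi(z)=\mathcal E(z,z^*)+\sup_\sigma W(\sigma,z)-W(\sigma^*,z)$$
is nonnegative. It is Lipschitz on $\mathcal K$, because $\|p\|_2\le2\|R'\|_2$. By (11),
$$\mathbb E\|z_{n+1}-z^*\|^2\le\mathbb E\|z_n-z^*\|^2-2\eta_n\mathbb E\Psi(z_n)+\eta_n^2\Sigma^2.$$
So almost surely $\sum\eta_n\Psi(z_n)<\infty$ and $\liminf\Psi(z_n)=0$.

Moreover, $\|z_{n+1}-z_n\|\le\eta_n\Sigma+\zeta_n$, where $\zeta_n=\eta_n(\|\hat e_n\|-\mathbb E_n\|\hat e_n\|)$. The martingale $\sum\zeta_n$ converges almost surely. For fixed $h>0$, each sufficiently late passage of $\Psi(z_n)$ from below $h$ to above $2h$ therefore adds a fixed positive amount to $\sum\eta_n\Psi(z_n)$. There are only finitely many such passages, so $\Psi(z_n)\to0$.

The set $\mathcal K$ is weakly compact. Its curves are locally equi-Lipschitz and bounded by $2L\ln(e/x)$. Weak convergence in $\mathcal K$ thus gives convergence of the curves, both locally uniformly and in $L^2$. The remaining part of $\Psi$ is a supremum of continuous affine functions, so $\Psi$ is weakly lower semicontinuous.

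Every weak limit point $z$ therefore has $\Psi(z)=0$. This means that $\psi(p)=\psi(p^*)$ and that $\sigma^*$ is optimal at $z$. By lemma 3.2, $(\sigma^*,z)$ is an equilibrium, and it attains $f_*$. The last claim of (i) follows from theorem 3.4.

*Step 4: averaged iterates.* Bars denote averages over $n\le N$. In particular, $\bar\sigma$ draws $n$ uniformly and then follows $\sigma_n$. Put
$$\gamma=\frac1N\Big(\max_{z\in\mathcal K}\sum_n\langle e_n,z_n-z\rangle\Big)^++\frac{\operatorname{Reg}_N^+}N.$$
Telescoping squared distances, as in Zinkevich (2003), gives for every $z\in\mathcal K$
$$\sum_n\langle\hat e_n,z_n-z\rangle\le\frac{\operatorname{diam}(\mathcal K)^2}{2\eta}+\frac\eta2\sum_n\|\hat e_n\|^2.$$
The sum $\sum_n\langle e_n-\hat e_n,z_n-z_1\rangle$ has mean zero, and $\mathbb E\|\sum_n(e_n-\hat e_n)\|\le\Sigma\sqrt N$. Hence
$$\mathbb E\gamma\le CN^{-1/2}+\mathbb E[\operatorname{Reg}_N^+]/N\le C'\delta_N,$$
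where the last step uses that $W$ is bounded on $\mathcal K$.

By (11), $\langle\bar e,v\rangle\le\gamma$ whenever $z^*-v\in\mathcal K$. By step 2, this allows any change of $R'$ bounded by $\ell_0/4$, since such a change moves the markup by at most $\ell_0/2$. It also allows any unit change of $\alpha$. Therefore
$$\sum_{t,j}\theta_j\|\bar e_{t,j}\|_1\le4\gamma/\ell_0,\qquad|f(\bar\sigma)-f_*|\le\gamma.\tag{12}$$

Since $W$ is affine in $z$,
$$\sup_\sigma W(\sigma,\bar z)-W(\bar\sigma,\bar z)=\frac{\operatorname{Reg}_N}N+\frac1N\sum_n\langle G(\sigma_n),z_n-\bar z\rangle.$$
Substitute $G(\sigma_n)=e_n-H(z_n)$, and use (10) together with $\sum_n(z_n-\bar z)=0$. This gives
$$\sup_\sigma W(\sigma,\bar z)-W(\bar\sigma,\bar z)+\frac1N\sum_n\mathcal E(z_n,\bar z)\le\gamma.\tag{13}$$

*Step 5: actual fills are close to their targets.* Let $\bar{\mathcal F}$ be the curves generated by quoting $\bar p(x)$ under $\bar\sigma$. Let $y(x)=\bar{\mathcal F}(\bar p(x))$, a nondecreasing function with values in $[0,1]$. Almost everywhere,
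$$|x-y(x)|\le|\ln x-\ln y(x)|=|\bar e+b|,\qquad b:=\psi(\bar p)-\frac1N\sum_n\psi(p_n).$$
By (13) and Jensen's inequality, $\sum_{t,j}\theta_j\|b_{t,j}\|_2^2\le2k_1\gamma$.

If $|x-y(x)|=h$ at some point, monotonicity gives $|x-y(x)|\ge h/2$ on a subinterval of $[0,1]$ of length $h/2$. Thus
$$h^2/4\le\|\bar e\|_1+\sqrt{h/2}\,\|b\|_2,$$
and so $h^3\le8\|\bar e\|_1+32\|b\|_2^2$. Consequently
$$\varepsilon:=\max_{t,j}\sup_x|x-y_{t,j}(x)|\quad\text{satisfies}\quad\varepsilon^3\le C\gamma.$$

*Step 6: implementation in the market.* We use a virtual state, an idea of Hong et al. (2023). Each LP runs $\bar\sigma$ on a virtual copy of its state, and uses the resulting hedges and quotes $\bar p(x)$ in the market. Virtual outcomes have probabilities $\kappa_jx_j$.

Because $\kappa$ depends only on the type, the market's flow curves are exactly $\bar{\mathcal F}$. Couple real and virtual outcomes maximally, and use the same transitions while they agree. The two paths differ with probability at most $T\varepsilon$.

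Let $\bar\pi_t(\cdot\mid s)$ be the conditional law of the hedge and quotes given the real state. Forward induction shows that this Markov policy has the same marginals and flow curves. Its statistics and non-price rewards differ from those of $\bar\sigma$ by at most $C\varepsilon$.

Put $\omega=\varepsilon\ln(e/\varepsilon)$. Since $-2L\le\bar p(x)\le2L\ln(e/x)$ and $x-y(x)\le\min(x,\varepsilon)$, the revenue lost on a request satisfies $(x-y(x))\bar p(x)\le2L\omega$. Thus
$$\widehat V(\bar\pi,\bar\pi)\ge W(\bar\sigma,\bar z)-C\omega.$$

Now let a deviator quote a finite $q$ and obtain the fill probability $y=\bar{\mathcal F}(q)$. We claim that $yq\le\bar R(y)+4L\omega$. This is immediate if $q\le\bar p(y)$. Otherwise $q=\bar p(x)$ for some $x$ with $x<y\le x+\varepsilon$, and there are two cases.

- If $y\ge2\varepsilon$, then $y(q-\bar p(y))\le2Ly\ln(y/x)\le4L\varepsilon$.
- If $y<2\varepsilon$, then $y\le D(q)$ gives $q\le L\ln(1/y)$. Hence $y(q-\bar p(y))\le2Ly\ln(e/y)\le4L\omega$.

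Every deviation therefore earns at most $\sup_\sigma W(\sigma,\bar z)+4TL\omega$. With (12) and (13), we obtain
$$\operatorname{gap}(\bar\pi)+|f(\bar\pi)-f_*|\le2\gamma+C\omega.$$
Finally, $\mathbb E\varepsilon\le(C\,\mathbb E\gamma)^{1/3}$, and $\varepsilon\ln(e/\varepsilon)$ is concave and increasing on $[0,1]$. Taking expectations proves (ii). ∎

**Proof of proposition 2.2.** We use the interaction-tree coupling of Graham and Méléard (1997). Let LP 1 deviate, and put $\mathcal N_T=\{1\}$. Let $\mathcal N_t$ consist of $\mathcal N_{t+1}$ and all LPs that share an assignment at time $t$ with one of its members. The trajectory of LP 1 depends only on this explored structure and the independent randomness attached to it.

Assignments at different times are independent. Condition on $|\mathcal N_{t+1}|=k$. With probability $1-O(k^2/n_{LP})$, no two members share a request and no new LP is found twice. Up to the same order of total variation, the numbers of new LPs on the explored requests are independent Poisson variables with means $1/\theta_j$.

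The resulting branching process has finite second moments. The whole exploration can therefore be coupled with it, with failure probability $O(1/n_{LP})$.

On the tree, rivals met at time $t$ have disjoint pasts that do not involve LP 1. By induction on $t$ and Poisson thinning, their quotes have intensity $m_{t,j}$. So LP 1 faces the curves (1), against which history-dependent policies do no better than Markov ones.

It remains to bound the rewards. If the quotes of $\pi$ are at least $-b$, with $b\ge0$, then raising any lower quote of LP 1 to $-b-1$ changes no outcome and increases its revenue. We may thus assume that all its quotes are at least $-b-1$. Averaging over the LT's acceptance replaces the revenue of a selected quote by $pD(p)\in[-b-1,\Pi]$. The total reward is then bounded, so the expected rewards in the two markets differ by $O(1/n_{LP})$, uniformly over deviations. ∎
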